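# A Volume Argument for Online Submodular Minimization over Combinatorial Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Jegelka and Bilmes (2011) showed that Follow-the-perturbed-leader, run on α-approximations of submodular costs, has expected α-regret at most $2\sqrt2\,\alpha mM/\sqrt T$ over any family of subsets of $m$ elements. Their proof and its later generalizations estimate the probability that the leader changes. We give a short proof that needs no such estimate. A volume-preserving map turns the cost of each round into an increment of the optimal value, and these increments telescope. The proof covers the same algorithm with the same parameter and constant. It also gives a better dependence on α and a bound in terms of the optimal cost.

## 1. Introduction

Follow-the-perturbed-leader (FPL) selects a structure, such as a tree or a cut, by minimizing the past costs plus a random linear term. For linear costs, its analysis is geometric: a new cost translates the cube from which the perturbation is drawn, and the two cubes almost coincide (Kalai & Vempala, 2005). A submodular cost does not act as a translation. Analyses of uniform perturbations with nonlinear costs have therefore proceeded element by element, bounding the chance that each element enters or leaves the solution.

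We show that a geometric proof is still available. Cut the cube into regions according to the structure selected, and translate each region in the direction that favors its structure. The translated regions are disjoint and fit into a slightly larger cube. The regret bound follows by comparing the volumes of the two cubes.

### 1.1. Online setting and regret

Let $E$ be a ground set of $m\ge1$ elements and $\mathcal S\subseteq 2^E$ a nonempty family of structures. In round $t=1,\dots,T$, the player selects $S_t\in\mathcal S$, then sees the cost function $f_t$ and pays $f_t(S_t)$. As in the original analysis, the costs do not depend on the player's random choices. For an approximation factor $\alpha\ge1$, the α-regret is

$$
R_\alpha(T)=\frac1T\Big(\sum_{t=1}^T f_t(S_t)-\alpha\,\mathrm{OPT}\Big),
\qquad
\mathrm{OPT}=\min_{S\in\mathcal S}\sum_{t=1}^T f_t(S).
$$

### 1.2. Contributions and Roadmap

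Jegelka & Bilmes (2011) prove three regret bounds. We take their Theorem 2, on FPL with approximate costs, as the main one. It addresses a question of Kakade et al. (2009), and it is the only one that does not reduce to an existing regret theorem.

Section 2.1 proves this theorem from first principles. The original proof has four steps:

1. a be-the-leader induction;
2. a union bound over the $2m$ events that an element enters or leaves the solution;
3. for each event, conditioning on $m-1$ coordinates and comparing two constrained minimizers;
4. a conversion of switching probabilities into costs.

Our proof integrates a single identity, Equation (3), and sums over the rounds. The sum does the work of step 1, and one change of variables replaces steps 2–4. There is no conditioning, union bound or case distinction, and $S_t$ is never compared with $S_{t+1}$.

For completeness, Section 2.2 proves their Theorem 1 on subgradient descent, where we claim no new idea. We do not treat their Theorem 3, which applies a result of Kakade et al. (2009) to label costs.

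### 1.3. Related work

The element-wise analysis is due to Hazan & Kale (2012). Jegelka & Bilmes (2011) adapted its conference version to constraints and approximations. Dudík et al. (2020) extend it to general perturbation matrices, one column at a time. These are the simplest earlier proofs we know for uniform perturbations and nonlinear costs. Suggala & Netrapalli (2020) treat continuous domains with exponential perturbations, again coordinate by coordinate.

The map we use is borrowed. Ta-Shma (2015) proves the isolation lemma by lowering the weights on a minimum set and observing that this operation is injective. Shifts of the noise that depend on the minimizer also appear in differential privacy (Neel et al., 2019).

The closest work in online learning is by Wang et al. (2022). They use such shifts with Laplace noise to bound the ratio between the probabilities of selecting a given action before and after a new cost is added. Their result does not cover the algorithm studied here: they show that this ratio can be infinite for uniform noise.

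Telescoping the perturbed optimal value is also standard (see, e.g., Abernethy et al., 2014). Our contribution is to use the injection to charge the cost directly to this value, *integrated over a larger cube than the algorithm samples from*. This removes the need for any stability estimate.

### 1.4. Preliminaries and notation

We write $\chi_A$ for the indicator vector of $A\subseteq E$, and $r(A)=\sum_{e\in A}r_e$ for $r\in\mathbb R^E$. The symmetric difference of $A$ and $S$ is $A\triangle S$. We fix a structure $S^*$ that attains OPT.

In the original setting, each $f_t$ is nonnegative, nondecreasing and submodular, and $M=\max_t f_t(E)$. Section 2.1 uses only the consequence $0\le f_t\le M$. We assume $M>0$, since otherwise all costs vanish.

## 2. Strategies

### 2.1. Approximations of the cost

Algorithm 1, which is Algorithm 2 of Jegelka & Bilmes (2011), replaces each observed cost $f_t$ by an approximation $\hat f_t$. There are two conditions.

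**C1** For all $A\in\mathcal S$, we have $f_t(A)\le\hat f_t(A)\le\alpha f_t(A)$.

**C2** The minimization in Algorithm 1 can be done exactly in polynomial time.

Condition (C2) matters only for the running time.

---

**Algorithm 1** FPL with approximate costs

**Input:** $\eta>0$

Draw $r$ uniformly from $[0,M/\eta]^E$.

For $t=1,\dots,T$:

- play $S_t=S_t(r)\in\operatorname{argmin}_{A\in\mathcal S}\ \sum_{\tau<t}\hat f_\tau(A)+\alpha r(A)$;
- observe $f_t$ and form $\hat f_t$.

---

Ties may be broken arbitrarily. They occur only on finitely many hyperplanes, so they affect none of the integrals below.

**Theorem 1.** *Assume (C1), and let $0<\eta\le1$. The expected total cost $X=\mathbb E\sum_t f_t(S_t)$ of Algorithm 1 satisfies*

$$
X\le\alpha(1+2\eta)^m\Big(\mathrm{OPT}+\frac{mM}{\eta}\Big), \tag{1}
$$

*and hence*

$$
\mathbb E[R_\alpha(T)]\le mM\Big(2\eta+\frac{\alpha}{\eta T}\Big). \tag{2}
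$$

*In particular, $\eta=1/\sqrt{2T}$ gives*

$$
\mathbb E[R_\alpha(T)]\le\frac{\sqrt2\,(1+\alpha)\,mM}{\sqrt T}\le\frac{2\sqrt2\,\alpha mM}{\sqrt T}.
$$

The last bound is Theorem 2 of Jegelka & Bilmes (2011). Setting $\eta=1/\sqrt T$ in (2) gives the variant $3\alpha mM/\sqrt T$ in their supplement.

*Proof.* Dividing the costs, their approximations and $r$ by $M$, we may assume $M=1$. Let $Q=[0,1/\eta]^E$ and $Q^+=[-1,1/\eta+1]^E$. For $r\in\mathbb R^E$, let

$$
\Phi_t(r)=\min_{A\in\mathcal S}\ \sum_{\tau<t}\hat f_\tau(A)+\alpha r(A)
$$

be the optimal value in round $t$.

Fix $t$. Given $r\in Q$, put $S=S_t(r)$ and move $r$ to

$$
r'=r-\chi_S+\chi_{E\setminus S}\in Q^+ .
$$

The move increases the lead of $S$ over any other structure $A$ by $\alpha|A\triangle S|\ge\alpha$. So at $r'$, the set $S$ is the unique minimizer, with a lead of at least α. Since $0\le\hat f_t\le\alpha$, it is still a minimizer after $\hat f_t$ is added. Therefore

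$$
\hat f_t(S_t(r))=\Phi_{t+1}(r')-\Phi_t(r'). \tag{3}
$$

The map $r\mapsto r'$ is injective, because $r'$ determines its unique minimizer $S$, and hence $r$. It is a translation on each of the finitely many regions $\{r\in Q:S_t(r)=S\}$, so it preserves volume. As $\Phi_{t+1}-\Phi_t\ge0$ on all of $Q^+$, integrating (3) gives

$$
\int_Q\hat f_t(S_t(r))\,dr\le\int_{Q^+}(\Phi_{t+1}-\Phi_t).
$$

Now sum over $t$. By (C1), we have $f_t\le\hat f_t$ and $\Phi_{T+1}(r)\le\alpha\,\mathrm{OPT}+\alpha r(S^*)$, while $\Phi_1(r)=\alpha\min_{A\in\mathcal S}r(A)$. Thus

$$
\operatorname{vol}(Q)\,X\le\int_{Q^+}(\Phi_{T+1}-\Phi_1)\le\alpha\int_{Q^+}\big(\mathrm{OPT}+\|r\|_1\big)\,dr .
$$

This proves (1), because $\operatorname{vol}(Q^+)/\operatorname{vol}(Q)=(1+2\eta)^m$ and each $|r_e|$ has mean at most $(1/\eta+1)/2\le1/\eta$ over $Q^+$.

Finally, $0\le X\le T$ and $1-2m\eta\le(1+2\eta)^{-m}$, so

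$$
X-2m\eta T\le(1+2\eta)^{-m}X\le\alpha\,\mathrm{OPT}+\alpha m/\eta .
$$

Rearranging and dividing by $T$ gives (2). $\square$

#### 2.1.1. Other choices of the parameter

Theorem 1 is stronger than the original statement, and retuning η improves the regret in two ways.

**Corollary 1.** *Assume (C1).*

*(a) For $\eta=\sqrt{\alpha/(2T)}$, Algorithm 1 has $\mathbb E[R_\alpha(T)]\le2\sqrt{2\alpha}\,mM/\sqrt T$.*

*(b) For any $B\ge\max\{\mathrm{OPT},\,m^2M\}$ and $\eta=\frac12\sqrt{M/B}$, it has $\mathbb E[R_\alpha(T)]\le8\alpha m\sqrt{MB}/T$.*

*Proof.* (a) If $\eta\le1$, substitute into (2). Otherwise the claimed bound, which equals $4\eta mM$, exceeds the trivial bound $M$.

(b) Here $2m\eta\le1$, so $(1+2\eta)^m\le e^{2m\eta}\le1+4m\eta\le3$. By (1),

$$
X-\alpha\,\mathrm{OPT}\le\alpha\,(4m\eta B+3mM/\eta)=8\alpha m\sqrt{MB}.\qquad\square
$$

Part (a) reduces the factor α to $\sqrt\alpha$. Part (b) is a small-loss bound of the kind that Wang et al. (2022) obtain with Laplace noise. Their algorithm does not need $B$ in advance, whereas this choice of η does.

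### 2.2. Relaxations

In this section, the costs are submodular and normalized so that $f_t(\emptyset)=0$. We use one classical fact (Edmonds, 1970; Lovász, 1983). Given $x\in[0,1]^E$, order $E$ as $e_1,\dots,e_m$ by decreasing value of $x$, and define the *greedy vector* $g$ of $f$ at $x$ by

$$
g_{e_i}=f(\{e_1,\dots,e_i\})-f(\{e_1,\dots,e_{i-1}\}).
$$

Then $g(A)\le f(A)$ for all $A\subseteq E$, with equality for $A=E$, and the Lovász extension of $f$ satisfies $\tilde f(x)=g\cdot x$.

Let $\mathcal K\subseteq[0,1]^E$ be a closed convex set that contains $\chi_S$ for every $S\in\mathcal S$. Rounded subgradient descent starts at any $x_1\in\mathcal K$. In round $t$, it rounds $x_t$ to a structure $S_t$ with $f_t(S_t)\le\alpha\tilde f_t(x_t)$. It then computes the greedy vector $g_t$ of $f_t$ at $x_t$, and takes $x_{t+1}$ to be the Euclidean projection of $x_t-\eta g_t$ onto $\mathcal K$.

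**Theorem 2** (Jegelka & Bilmes, 2011, Theorem 1). *For nondecreasing costs and $\eta=\sqrt m/(M\sqrt T)$, rounded subgradient descent has $R_\alpha(T)\le\alpha M\sqrt{m/T}$.*

*Proof.* Let $P$ be the set of positive coordinates of $g_t$. By a standard identity for the $\ell_1$ norm,

$$
\|g_t\|_2\le\|g_t\|_1=2g_t(P)-g_t(E)\le2f_t(P)-f_t(E). \tag{4}
$$

By monotonicity, this is at most $M$. The rest is the argument of Zinkevich (2003). Projection does not increase the distance to $u=\chi_{S^*}$, so

$$
\frac{f_t(S_t)}{\alpha}-f_t(S^*)\le g_t\cdot(x_t-u)\le\frac{\|x_t-u\|_2^2-\|x_{t+1}-u\|_2^2}{2\eta}+\frac{\eta M^2}{2}.
$$

The right-hand sides sum to at most $m/(2\eta)+\eta M^2T/2=M\sqrt{mT}$. $\square$

Without monotonicity, (4) gives $\|g_t\|_2\le3\max_A|f_t(A)|$. This is the remaining case of Lemma 1 of Jegelka & Bilmes (2011).

## 3. Discussion and Open Questions

The proof of Theorem 1 uses two properties of the problem: the costs are bounded, and distinct structures differ in at least one element. Submodularity is needed only to construct approximations that satisfy (C1) and (C2). In the bound (2), one term comes from the size of the perturbation and the other from the volume ratio of the two cubes.

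The move $r\mapsto r'$ changes every coordinate by the same amount, whatever the cost function. We leave open whether shorter moves, adapted to submodular approximations, can reduce the linear dependence on $m$ for natural families such as cuts.
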